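# Variable Selection from the Least Squares Criterion under Infinite-Variance Errors: a Phase Transition at Tail Index 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalised and post-selection least squares estimators use the data only through the Gram matrix of the covariates and the response. We determine how many covariates any method of this kind can handle when the error has tail index $\gamma\in(1,2)$ and the covariates have tail index at least $2\gamma$. We assume that the covariates are centred, well conditioned, of unit variance and independent of the error, and that there are boundedly many nonzero coefficients, each of constant order. With $n$ observations on $p$ covariates, uniformly consistent selection from the Gram matrix is then possible if and only if $p=o(n^{2\gamma-2})$ when $\gamma\le 3/2$, and if and only if $\log p=o(n^{2-2/\gamma})$ when $\gamma>3/2$. The polynomial barrier comes from a design in which an outlier and a true signal generate asymptotically indistinguishable Gram matrices. The exponential range is attained by a convex screening step followed by least squares.

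*Key words and phrases:* heavy tails, minimax lower bound, noncentral Wishart distribution, oracle property, post-selection least squares.

## 1 Introduction

Nonconvex penalised regression owes much of its appeal to the oracle property (Fan and Li, 2001). Xu and Lee (2025) study that property for sparse local minima and for their ordinary least squares (OLS) refits. Their supplement extends the theory to errors of infinite variance, under the condition

$$(\mathcal T_3)\qquad \mathbb P(|\epsilon|>t)\asymp t^{-\gamma},\qquad \mathbb P(|X^{(j)}-\mathbb EX^{(j)}|>t)\preceq t^{-2\gamma},\qquad 1<\gamma<2.$$

The extension requires $p\prec n^{\gamma-1}$, so that the dimension grows at most polynomially (their Remark S.2). We ask how far this range could be enlarged by a better penalty, a better choice of local minimum, or any other use of the least squares criterion.

Knowing the function $\beta\mapsto\sum_i(Y_i-X_i^\top\beta)^2$ is the same as knowing the Gram matrix of the covariates and the response. We therefore consider all procedures based on that matrix. For standardised, well-conditioned covariates independent of the error, and boundedly many signals of constant size, the answer is given by the middle row below.

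| | $1<\gamma\le3/2$ | $3/2<\gamma<2$ |
|---|---|---|
| Range covered by Xu and Lee (2025) | $p\prec n^{\gamma-1}$ | $p\prec n^{\gamma-1}$ |
| **Exact range given the Gram matrix** | $p\prec n^{2\gamma-2}$ | $\log p\prec n^{2-2/\gamma}$ |
| Attainable from the individual observations | $\log p\prec n$ | $\log p\prec n$ |

Up to $\gamma=3/2$, the admissible dimension can be squared and no further improvement is possible. Above that value the polynomial barrier disappears.

The negative results known to us concern specified classes of estimators. Fan et al. (2014) show that stable errors can destroy sign consistency of the LASSO. Han and Wellner (2019) obtain sharp worst-case rates for least squares under heavy-tailed errors. Gao and Stoev (2020) treat thresholding under Pareto errors, and Agiropoulos (2026) studies convex regularisation of the squared loss when $p\asymp n$. Lecué and Mendelson (2014) defeat basis pursuit by placing rare large entries in the design, a device which we also use. These results leave open whether some other function of the Gram matrix can succeed. Robust methods, such as that of Sun et al. (2020), reach exponential dimensions but need the individual observations.

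Section 2 states the threshold, Section 3 gives the lower bounds and Section 4 constructs a procedure which attains them. All proofs are in the Appendix.

## 2 Problem setting and main result

We write $a_n\prec b_n$ for $a_n=o(b_n)$, $a_n\preceq b_n$ for $a_n=O(b_n)$, and $\|\cdot\|$ for the Euclidean norm. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where $p=p_n$ and
$$Y=X^\top\beta_0+\epsilon .$$
Put $\mathcal A_0=\operatorname{supp}(\beta_0)$ and $\mathcal C=\mathbb EXX^\top$. Fix $\gamma\in(1,2)$, an integer $s\ge1$ and a constant $K\ge60$. Let $\mathcal P_n$ be the class of models satisfying the following conditions.

- **(H1)** The error $\epsilon$ has mean zero and is independent of $X$. For $t\ge1$, $K^{-1}t^{-\gamma}\le\mathbb P(|\epsilon|>t)\le Kt^{-\gamma}$ and $\max_j\mathbb P(|X^{(j)}|>t)\le Kt^{-2\gamma}$.
- **(H2)** $\mathbb EX=0$, and $\mathcal C$ has unit diagonal and eigenvalues in $[K^{-1},K]$.
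- **(H3)** $|\mathcal A_0|\le s$, and $K^{-1}\le|\beta_0^{(j)}|\le K$ for $j\in\mathcal A_0$.

The tail bounds in (H1) are a uniform version of $(\mathcal T_3)$. The components of $X$ need not be independent.

Denote by $x_1,\dots,x_p\in\mathbb R^n$ the columns of the design, and by $y$ and $\boldsymbol\epsilon$ the vectors of responses and errors. Let $G$ be the Gram matrix of $(x_1,\dots,x_p,y)$. A *Gram procedure* is a measurable, possibly randomised, function of $G$, which may depend on $(n,\gamma,s,K)$.

**Remark 1.** Gram procedures include local and global minima of penalised least squares for any penalty, provided that tuning parameters and starting values are fixed or computed from $G$. They also include best subset selection, the Dantzig selector, Bayes rules under a Gaussian likelihood, and the OLS refits of all these. Sample splitting and robust loss functions are not included.

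**Theorem 1.** *The following statements are equivalent.*

*(i) The dimension satisfies*
$$p\prec n^{2\gamma-2}\ \text{ if }\gamma\le3/2,\qquad\qquad \log p\prec n^{2-2/\gamma}\ \text{ if }\gamma>3/2.\tag{2.1}$$

*(ii) Some Gram procedure $\hat{\mathcal A}$ satisfies $\sup_{\mathcal P_n}\mathbb P(\hat{\mathcal A}\ne\mathcal A_0)\to0$.*

*(iii) Some Gram procedure $\hat\beta$ satisfies $\sup_{\mathcal P_n}\mathbb P(\|\hat\beta-\beta_0\|_\infty>t)\to0$ for every $t>0$.*

**Remark 2.** The critical value has a simple heuristic explanation. The largest error has order $n^{1/\gamma}$. An entry of order $n^{1-1/\gamma}$ in the same row gives an irrelevant column an inner product of order $n$ with $y$, and such entries can occur once $p\succeq n^{2\gamma-2}$. The entry also adds $n^{2-2/\gamma}$ to the squared length of its column, which under (H1) may fluctuate by $n^{1/\gamma}$ anyway. The addition stands out exactly when $\gamma>3/2$.

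## 3 Lower bounds

We call the error *Pareto* if it is symmetric with $\mathbb P(|\epsilon|>t)=t^{-\gamma}$ for $t\ge1$. Among the models in $\mathcal P_n$ with Pareto error and $\mathcal C=I$, let $\mathcal P_n^0$ contain those with $\beta_0=0$. Let $\mathcal P_n^1$ contain those in which $\beta_0$ has a single nonzero component, lying in $[1,2]$. Define
$$\mathcal R_n=\inf_\psi\Big\{\sup_{\mathcal P_n^0}\mathbb P(\psi=1)+\sup_{\mathcal P_n^1}\mathbb P(\psi=0)\Big\},$$
where $\psi$ ranges over Gram procedures with values in $\{0,1\}$.

**Theorem 2.** *The following statements hold along any subsequence of sample sizes.*

*(i) If $\gamma\le3/2$ and $p\succeq n^{2\gamma-2}$, then $\liminf\mathcal R_n>0$.*

*(ii) If $\gamma<3/2$ and $p\succ n^{2\gamma-2}$, then $\mathcal R_n\to1$.*

*(iii) If $\log p\succeq n^{2-2/\gamma}$, then $\liminf\sup_{\mathcal P_n^1}\mathbb P(\hat{\mathcal A}\ne\mathcal A_0)>0$ for every Gram procedure $\hat{\mathcal A}$.*

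**Remark 3.** Under the conditions of (ii), no Gram procedure detects the presence of a signal asymptotically better than a coin toss. This happens already for dimensions $p\prec n$, with uncorrelated covariates and a known error distribution. The lower bounds extend to every larger class of models, including classes with weak signals.

**Remark 4.** Exhibiting one irrelevant column with a large correlation would not prove (i) or (ii), because the other entries of $G$ might expose it. Theorem 3 shows that they do expose it when $\gamma>3/2$. Our proof compares the laws of the entire matrix in total variation.

## 4 Screening and the post-selection OLS estimator

Put $c=1/(4sK^3)$ and consider the following procedure.

**Step 1.** Retain the columns of ordinary length,
$$\mathcal N=\{j:\|x_j\|^2\le n+n^{1/\gamma}\log n\}.$$

**Step 2.** If $\gamma\le3/2$, put $\hat v=y$. Otherwise put
$$k=\log(np),\qquad \tau=(n^{2-2/\gamma}/k)^{1/5},\qquad \theta=\tau k/n,\qquad \mu=\tau^2\theta^2,$$
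write $x_{-j}=-x_j$, and let $\hat v$ minimise the strongly convex function
$$\Phi(v)=\frac12\|y-v\|^2+\sum_{l=\pm1,\dots,\pm p}\log\big\{1+\exp(\theta x_l^\top v-\mu\|x_l\|^2-2k)\big\}\tag{4.1}$$
over $\mathbb R^n$. In either case set $\mathcal S=\{j\in\mathcal N:|x_j^\top\hat v|\ge cn\}$.

**Step 3.** Let $\mathcal B_0=\{j\in\mathcal S:|x_j^\top y|\ge cn\}$ and, for $t=0,\dots,s-1$,
$$\mathcal B_{t+1}=\mathcal B_t\cup\{l\in\mathcal N:|x_j^\top x_l|\ge cn\text{ for some }j\in\mathcal B_t\}.$$

**Step 4.** Fit OLS on $\mathcal B_s$, and let $\hat{\mathcal A}$ index the coefficients of magnitude at least $1/(2K)$. Denote by $\hat b(\hat{\mathcal A})$ the OLS estimator on $\hat{\mathcal A}$.

Two data sets with the same Gram matrix differ by an orthogonal transformation of $\mathbb R^n$, which transforms $\hat v$ in the same way. The inner products $x_j^\top\hat v$ are therefore functions of $G$, and $\hat{\mathcal A}$ is a Gram procedure.

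**Theorem 3.** *If (2.1) holds, the above procedure satisfies $\sup_{\mathcal P_n}\mathbb P(\hat{\mathcal A}\neq\mathcal A_0)\to0$.*

**Corollary 1.** *(Oracle property) Let $W=n^{-1/\gamma}\sum_i\epsilon_iX_i$. If (2.1) holds, then, uniformly over $\mathcal P_n$, $\hat b(\hat{\mathcal A})$ vanishes outside $\mathcal A_0$ with probability tending to one, and*
$$n^{1-1/\gamma}\{\hat b(\hat{\mathcal A})-\beta_0\}^{\mathcal A_0}=\mathcal C_{\mathcal A_0\mathcal A_0}^{-1}W^{\mathcal A_0}+o_p(1).$$

**Remark 5.** Among exponentially many columns, a spurious one may pass Step 1 by chance. Step 2 guards against this. Like the screening rule of Fan and Lv (2008), it retains the columns with a large marginal effect. In addition, it retains only polynomially many columns, and these remain candidates when a suitable block of observations is deleted. Within each block, a union bound over $p$ columns can thus be replaced by one over polynomially many.

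**Remark 6.** The last row of the table in Section 1 is standard. Estimate each $\mathbb EX^{(j)}Y$ by a median of means over $\lceil16\log(np)\rceil$ groups (Bubeck et al., 2013). These estimates are uniformly consistent if $\log p\prec n$. Thresholding them at $c$ gives a set $\mathcal B_0$ to which our analysis of Steps 3 and 4 applies unchanged.

## 5 Concluding remarks

Under (H1)–(H3), the critical dimension for the least squares criterion increases polynomially with $\gamma$ until it reaches $n$ at $\gamma=3/2$. For every larger $\gamma$, even $p=\exp(n^{2/3})$ is admissible. To pass the barrier at $\gamma\le3/2$ over this class, a method must use information about the observations which the residual sum of squares does not contain.

Our positive result concerns a new procedure, exact sparsity and known covariate variances. It does not extend the description of all sparse local minima given by Xu and Lee (2025). The polynomial lower bound is a worst-case statement, and its design has uncorrelated but dependent components whose law changes with $n$. We have not determined the threshold for unknown variances when $\gamma>3/2$, or for a growing number of signals.

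## Appendix: technical proofs

Throughout, $C$ denotes a constant depending only on $(\gamma,s,K)$, $e_j$ is a coordinate vector, and $n$ is sufficiently large.

### A.1 Proof of Theorem 2

We first prove a lemma on Wishart mixtures. We then construct the design and show that a planted outlier and a true signal give nearly the same law of $G$.

Denote by $\mathcal W(\nu,\Omega)$ the law of $V=(A+\Xi)^\top(A+\Xi)$, where $\Xi$ is a $\nu\times d$ standard normal matrix and $A^\top A=\Omega$. Gaussian integration gives, for positive semidefinite $\Theta$,
$$\mathbb Ee^{-\operatorname{tr}(\Theta V)}=\det(I+2\Theta)^{-\nu/2}\exp\big[-\operatorname{tr}\{\Omega\Theta(I+2\Theta)^{-1}\}\big].\tag{A.1}$$

**Lemma 1.** *Let $d\le n/2$, $h\in\mathbb R^d$ and $\Lambda\ge1$, and let $R$ and $\Omega-hh^\top$ be positive semidefinite $d\times d$ matrices. Suppose that*
$$\|h\|\le\Lambda,\qquad\Lambda^3/n\to0,\qquad\Lambda^2\operatorname{tr}(R^2)/n\to0.$$
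*Let $m\sim N(0,R)$, a random variable $\vartheta$ and an event $\mathcal E$ be arbitrarily dependent, with $\mathbb P(\mathcal E)\to1$. Suppose that on $\mathcal E$ we have $\|m\|\le\Lambda$ and $|\vartheta|\le\Lambda/\sqrt n$, and that the law of $(t_1,t_2,V)$ given $(m,\vartheta)$ and $\mathcal E$ is*
$$N(m,I)\otimes N(h-\vartheta m,I)\otimes\mathcal W\big(n-2,\ \Omega-mm^\top-(h-\vartheta m)(h-\vartheta m)^\top\big).\tag{A.2}$$
*Then the law of $(t_1,t_2,V)$ is within $o(1)$ in total variation of*
$$N(0,I+R)\otimes N(h,I)\otimes\mathcal W(n-2,\Omega-hh^\top).\tag{A.3}$$

*Proof.* We use the second moment method for mixtures (Ingster and Suslina, 2003). The noncentrality matrix in (A.2) minus that in (A.3) equals $\sum_{l=1}^3\kappa_lb_lb_l^\top$, where
$$(\kappa_1,b_1)=(-1-\vartheta^2,\,m),\quad(\kappa_2,b_2)=(\vartheta/2,\,h+m),\quad(\kappa_3,b_3)=(-\vartheta/2,\,h-m).$$
Under (A.3), represent $V$ using a matrix $A$ which vanishes below its first $d$ rows. From the remaining rows of $\Xi$ take disjoint blocks $\Xi_1,\Xi_2,\Xi_3$, each of $N=\lceil n/7\rceil$ rows. With $v_l$ uniform on the unit sphere of $\mathbb R^N$, define
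$$\mathcal L=\prod_{l=1}^3\mathbb E_{v_l}\exp\big(\sqrt{\kappa_l}\,v_l^\top\Xi_lb_l-\kappa_l\|b_l\|^2/2\big).$$
The square roots may be imaginary, but $\mathcal L$ is real by the symmetry of $v_l$.

For a real matrix $M$, weighting by $\exp\{\operatorname{tr}(M^\top\Xi)-\operatorname{tr}(M^\top M)/2\}$ replaces the noncentrality in (A.1) by $(A+M)^\top(A+M)$. Both sides of this identity are entire in $M$, so it holds for complex $M$ too. Take $M$ with blocks $\sqrt{\kappa_l}\,v_lb_l^\top$ and zeros elsewhere. Then
$$(A+M)^\top(A+M)=A^\top A+\sum_l\kappa_lb_lb_l^\top.$$
By uniqueness of Laplace transforms of finite signed measures, $\mathbb E(\mathcal L\mid V)$ is the likelihood ratio of the two Wishart laws.

Let primes denote a second value of $(m,\vartheta)$ arising on $\mathcal E$. For independent uniform unit vectors, $|\mathbb Ee^{tv^\top v'}|\le e^{|t|^2/(2N)}$ for real or imaginary $t$. Hence
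$$|\mathbb E\mathcal L\mathcal L'|=\prod_l\Big|\mathbb E\exp\big(\sqrt{\kappa_l}\sqrt{\kappa_l'}\;v_l^\top v_l'\;b_l^\top b_l'\big)\Big|\le\exp\Big(\frac{14\Lambda^2}{n}|m^\top m'|+\frac{28\Lambda^6}{n^2}\Big).$$
The corresponding inner product of the likelihood ratios for $t_2$ is $\exp(\vartheta\vartheta'm^\top m')\le\exp(\Lambda^2|m^\top m'|/n)$.

Let $f$ be the density, relative to (A.3), of the measure $\mathbb P\{(t_1,t_2,V)\in\cdot\,,\ \mathcal E\}$. Put $\eta=15\Lambda^2/n$. Under (A.3) we have $\mathbb Ef=\mathbb P(\mathcal E)\to1$, while Jensen's inequality and Fubini's theorem give
$$\mathbb Ef^2\le e^{28\Lambda^6/n^2}\,\tilde{\mathbb E}\exp(\eta|m^\top m'|).$$
Here the likelihood ratios for $t_1$ have been absorbed into $\tilde{\mathbb E}$. Under $\tilde{\mathbb E}$, $m$ and $m'$ are conditionally independent posterior draws in the model $m\sim N(0,R)$, $t_1\mid m\sim N(m,I)$.

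In an eigenbasis of $R$, with eigenvalues $R_j$, the pairs $(m_j,m_j')$ are independent and centred normal, with variances $R_j$ and covariance $\varrho_j=R_j^2/(1+R_j)$. Since $\eta\to0$ and $\eta\operatorname{tr}(R^2)\to0$,
$$\tilde{\mathbb E}e^{\pm2\eta m^\top m'}=\prod_j\big\{(1\mp2\eta\varrho_j)^2-4\eta^2R_j^2\big\}^{-1/2}\to1.$$
The inequality $e^{|t|}\le1+(e^{2t}+e^{-2t}-2)^{1/2}$ now yields $\mathbb Ef^2\le1+o(1)$. Thus $\mathbb E(f-1)^2\to0$. □

**The design.** Let $\gamma\le3/2$. Choose integers $q\le p$ such that $\omega=q/n^{2\gamma-2}$ lies in $[1/\log n,\log n]$, with $\omega\to0$ if $\gamma=3/2$. Put $\ell=q^{1/(2\gamma)}$ and $L=n^{1/(2\gamma)}$. Then
$$\frac qn\to0,\qquad\frac{\ell^3}n\to0,\qquad\ell^2qn^{2/\gamma-3}\to0,\qquad\frac{\ell^6}{qn}\to0.\tag{A.4}$$
Indeed, each quantity is a positive power of $\omega$ times $n^{2\gamma-3}$ raised, respectively, to the power $1$, $1/\gamma$, $1$ and $(2-\gamma)/\gamma$.

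Let $\xi$ have density $(\gamma q/2)|t|^{-2\gamma-1}$ on $\ell\le|t|\le L$, and equal zero with the remaining probability, which exceeds $1/2$. Then
$$\mathbb P(|\xi|>t)\le qt^{-2\gamma}/2,\qquad\mathbb E\xi^2\le C\ell^2,\qquad\mathbb E\xi^4\le Cqn^{2/\gamma-1}.$$
Take $Z\sim N(0,I_q)$ and $J$ uniform on $\{1,\dots,q\}$, with $Z,J,\xi$ independent. The first $q$ covariates are
$$\sigma Z+\xi e_J,\qquad\sigma^2=1-\mathbb E\xi^2/q\to1.$$
We call $\xi$ the spike of the observation. The covariance matrix is $I$, and each marginal tail is at most $2^{2\gamma}(3+1/2)t^{-2\gamma}\le Kt^{-2\gamma}$.

The other covariates are independent standard normal variables. By rotational invariance, their entries in $G$ can be simulated from the remaining entries. We may therefore assume that $p=q$.

Take Pareto errors. Let $J_0$ be uniform on $\{1,\dots,q\}$ and let $B$ have density proportional to $t^{-2\gamma-1}$ on $[1,2]$, independently of each other and of the above variables. Let $\mathbb P_0$ be the model with $\beta_0=0$, and $\mathbb P_1$ the mixture with $\beta_0=Be_{J_0}$.

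**Planting an outlier.** Put $a=n/\ell$. We obtain $\mathbb Q_0$ and $\mathbb Q_1$ from $\mathbb P_0$ and $\mathbb P_1$ by changing the first observation only. In both, $\epsilon_1$ is drawn from its law conditional on $[a/2,a]$.

- Under $\mathbb Q_0$, set $J_1=J_0$ and $\xi_1=nB/\epsilon_1$.
- Under $\mathbb Q_1$, set $\xi_1=0$.

Under $\mathbb Q_0$ and given $\epsilon_1$, the spike $\xi_1$ has the law of $\xi$ conditional on $[n/\epsilon_1,2n/\epsilon_1]$. This interval lies in $[\ell,4\ell]$ and has probability bounded away from zero. In both cases, therefore, the new law of $(\epsilon_1,\xi_1,J_1)$ has a density $\varphi\le Ca^\gamma$ relative to the old one.

As $G$ is invariant under permutations of the observations, we may replace $\varphi$ by its average over all $n$ observations. The average has mean one and variance at most $Ca^\gamma/n=C\omega^{-1/2}$. By the Cauchy–Schwarz inequality, every event $E$ determined by a Gram procedure satisfies
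$$\mathbb Q_\iota(E)\le\mathbb P_\iota(E)+C\omega^{-1/4}\mathbb P_\iota(E)^{1/2},\qquad\iota=0,1.\tag{A.5}$$
We shall prove that
$$\|\mathbb Q_0(G\in\cdot)-\mathbb Q_1(G\in\cdot)\|_{\rm TV}\to0.\tag{A.6}$$
It suffices to condition on $J_0$, and by symmetry we take $J_0=1$.

**The distinguished column.** Write
$$x=x_1=\sigma z+\zeta+\xi_1e_1,$$
where $z\sim N(0,I_n)$ and $\zeta$ contains the spikes of column 1 in rows $2,\dots,n$. Write the matrix of the other columns as $\tilde X=\sigma\tilde Z+S$, with $S$ containing their spikes. Each row has at most one spike, so $S^\top S$ is diagonal and $S^\top x=\sigma S^\top z$. The variables $(z,\zeta,S,\boldsymbol\epsilon,B)$ have the same law under $\mathbb Q_0$ and $\mathbb Q_1$.

Under either measure, the residual of $y$ on $x$ is $r=\boldsymbol\epsilon-(x^\top\boldsymbol\epsilon/\|x\|^2)x$. Define
$$H=(\|x\|^2,\ x^\top y,\ \|r\|^2),\qquad H^*=(n\sigma^2+\|\zeta\|^2,\ nB,\ \|\boldsymbol\epsilon\|^2).$$
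We have $\|\zeta\|^2=o_p(n)$, $\|x\|^2=n+o_p(n)$ and $\|\boldsymbol\epsilon\|=O_p(a+n^{1/\gamma})=o_p(n)$. Conditioning on $\boldsymbol\epsilon$ shows that $(\sigma z+\zeta)^\top\boldsymbol\epsilon=O_p(\|\boldsymbol\epsilon\|)$, and hence $x^\top\boldsymbol\epsilon=O_p(n)$. Under $\mathbb Q_\iota$ it follows that
$$\begin{aligned}
H_1-H_1^*&=\sigma^2(\|z\|^2-n)+2\sigma z^\top\zeta+2\sigma z_1\xi_1+\xi_1^2=O_p(\sqrt n+\ell^2)=o_p(n^{1/\gamma}),\\
H_2-H_2^*&=(\sigma z+\zeta)^\top\boldsymbol\epsilon+\iota B(\|x\|^2-n)=o_p(n),\\
H_3-H_3^*&=-(x^\top\boldsymbol\epsilon)^2/\|x\|^2=O_p(n)=o_p(n^{2/\gamma}).
\end{aligned}\tag{A.7}$$

We now convert (A.7) into a bound in total variation. Let $Lu$ be the largest absolute entry of $\zeta$. Let $n^{1/\gamma}w$ be the largest $|\epsilon_i|$ among the rows $i\ge2$ which have no spike. Let $\mathcal F$ record all of $(z,\zeta,S,\boldsymbol\epsilon)$ except the two magnitudes $u$ and $w$. In particular, $z$, $S$ and $S^\top\boldsymbol\epsilon$ are $\mathcal F$-measurable.

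Outside an event of vanishing probability, the conditional density of $(u,B,w)$ given $\mathcal F$ is proportional to
$$u^{-2\gamma-1}B^{-2\gamma-1}w^{-\gamma-1}\quad\text{on}\quad[u_0,1]\times[1,2]\times[w_0,\infty),$$
where $u_0$ and $w_0$ are the rescaled second largest magnitudes. For fixed $t\in(0,1)$, the number of entries of $\zeta$ exceeding $Lt$ in magnitude is asymptotically Poisson with mean $(t^{-2\gamma}-1)/2$. Thus $u_0$ has a limit law on $(0,1)$. Similarly, $w_0$ has a limit law on $(0,\infty)$. We may consequently restrict $(u_0,w_0)$ to a compact subset of $(0,1)\times(0,\infty)$, at an arbitrarily small cost in probability.

By compactness, polynomials in $(u,B,w)$ of bounded degree and unit coefficient norm are then uniformly bounded away from zero in conditional probability. Hence a polynomial with $\mathcal F$-measurable coefficients whose value is $o_p(1)$, or $O_p(1)$, has coefficients of that order. This applies to the first two lines of (A.7) after rescaling, and to $x^\top\boldsymbol\epsilon/n$ and $\|x\|^2/n-1$. The bounds (A.7) therefore hold locally uniformly in $(u,B,w)$, and also for first derivatives.

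Divide the three coordinates by $n^{1/\gamma}$, $n$ and $n^{2/\gamma}$, and subtract a common $\mathcal F$-measurable vector. Then $H^*$ becomes $(u^2,B,w^2)$, and $H$ becomes a map converging to this diffeomorphism locally in $C^1$, in probability. By the change of variables formula and Scheffé's lemma, the conditional laws of $H$ and $H^*$ given $\mathcal F$ are within $o_p(1)$ in total variation.

Under either measure, maximal coupling now provides a vector $\tilde H$ which has the conditional law of $H^*$ given $\mathcal F$ and equals $H$ with probability tending to one. The coupling does not involve $\tilde Z$. The collection
$$\mathcal D=(\tilde H,\ S,\ S^\top\boldsymbol\epsilon)$$
has the same law under both measures. It is independent of $z$, because $(H^*,S,S^\top\boldsymbol\epsilon)$ is.

**The remaining columns.** The matrix $G$ is a fixed function of $H$ and
$$t_1=\frac{\tilde X^\top x}{\sigma\|x\|},\qquad t_2=\frac{\tilde X^\top r}{\sigma\|r\|},\qquad V=\frac{\tilde X^\top\tilde X}{\sigma^2}-t_1t_1^\top-t_2t_2^\top.$$
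Condition on everything except $\tilde Z$, and complete $x/\|x\|$ and $r/\|r\|$ to an orthonormal basis of $\mathbb R^n$. On $\{H=\tilde H\}$, the triple $(t_1,t_2,V)$ is then seen to have the law (A.2), with
$$\Omega=\frac{S^\top S}{\sigma^2},\qquad m=\frac{S^\top z}{\tilde H_1^{1/2}},\qquad h=\frac{S^\top\boldsymbol\epsilon}{\sigma\tilde H_3^{1/2}},\qquad\vartheta=\frac{x^\top\boldsymbol\epsilon}{\|x\|\,\|r\|}.$$
Given $\mathcal D$, both $\Omega$ and $h$ are fixed, and $m\sim N(0,R)$ with $R=S^\top S/\tilde H_1$.

Distributional statements about $\mathcal D$ may be checked with $H^*$ in place of $\tilde H$. This shows that $\Omega-hh^\top$ is positive semidefinite, that $\tilde H_1\ge n\sigma^2$ and $\tilde H_3\ge a^2/4$, and that
$$\mathbb E\|m\|^2+\mathbb E\|h\|^2\le C\ell^2,\qquad
\mathbb E\operatorname{tr}(R^2)\le\frac C{n^2}\Big\{n\mathbb E\xi^4+\frac{(n\mathbb E\xi^2)^2}q\Big\}\le C\Big(qn^{2/\gamma-2}+\frac{\ell^4}q\Big).$$
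Moreover, $\vartheta=O_p(\sqrt n/a)=O_p(\ell/\sqrt n)$.

By (A.4), we can let $\Lambda/\ell\to\infty$ so slowly that $\Lambda^3/n\to0$ and $\Lambda^2\operatorname{tr}(R^2)/n=o_p(1)$. Take
$$\mathcal E=\{H=\tilde H,\ \|m\|\le\Lambda,\ |\vartheta|\le\Lambda/\sqrt n\}.$$
Conditionally on $\mathcal D$, the hypotheses of Lemma 1 hold in probability. The approximating law (A.3) depends only on $\mathcal D$, whose law is common to $\mathbb Q_0$ and $\mathbb Q_1$. This proves (A.6).

**Proof of (i) and (ii).** By (A.6), $\mathbb Q_0(\psi=1)+\mathbb Q_1(\psi=0)\ge1-o(1)$ uniformly over Gram procedures $\psi$. Hence (A.5) gives
$$1-o(1)\le\mathcal R_n+C\omega^{-1/4}\mathcal R_n^{1/2}.$$
For (i), suppose that $\mathcal R_n\to0$ along a subsequence. Since $p\succeq n^{2\gamma-2}$, we may choose $q\le p$ with $\omega\to0$ and $\omega\ge\max(\mathcal R_n,1/\log n)$. The right-hand side then tends to zero, a contradiction. For (ii), choose $q\le p$ with $\omega\to\infty$ and $\omega\le\log n$, and note that $\mathcal R_n\le1$.

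**Proof of (iii).** Suppose that $\log p\ge c_0n^{2-2/\gamma}$ with $c_0>0$. Take $X\sim N(0,I_p)$, Pareto errors and $\beta_0=e_J$, with $J$ uniform on $\{1,\dots,p\}$. By rotational invariance, the law of $G$ given $(J,\boldsymbol\epsilon)$ depends on $\boldsymbol\epsilon$ only through its length.

Replace $\boldsymbol\epsilon$ by $n^{-1/2}\|\boldsymbol\epsilon\|z$, with an independent $z\sim N(0,I_n)$. This changes the squared length by $\|\boldsymbol\epsilon\|^2(\|z\|^2/n-1)=o_p(n^{2/\gamma})$. The argument following (A.7), applied to the largest error alone, shows that the law of the length changes by $o(1)$ in total variation. The same is then true of the law of $(J,G)$.

Given $\|\boldsymbol\epsilon\|$, the new model is Gaussian, and the Kullback–Leibler divergence of $\beta_0=e_j$ from $\beta_0=0$ is $n^2/(2\|\boldsymbol\epsilon\|^2)$. This is at most $(\log p)/2$ when $\max_i\epsilon_i^2\ge n^{2/\gamma}/c_0$, an event of probability at least $1-\exp(-c_0^{\gamma/2})$. On that event, Fano's inequality bounds the conditional probability of misidentifying $J$ below by $1/2-o(1)$. □

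### A.2 Proof of Theorem 3

It suffices to work along an arbitrary sequence of models in $\mathcal P_n$. Put $g=\mathbb EXY=\mathcal C\beta_0$. For any deterministic sequence of indices $j$,
$$\|\boldsymbol\epsilon\|=O_p(n^{1/\gamma}),\qquad\|x_j\|^2=n+O_p(n^{1/\gamma}),\qquad x_j^\top y/n=g_j+o_p(1).\tag{A.8}$$
The first two bounds follow by truncating $|\epsilon|$ and $(X^{(j)})^2$ at a large multiple of $n^{1/\gamma}$. The third follows from the uniform integrability of $X^{(j)}Y$, which has bounded moments of each order below $\gamma$.

The main task is to show that
$$x_j^\top(\hat v-y)=o_p(n)\ \text{ for every deterministic sequence }j,\tag{A.9}$$
$$\max_{j\in\mathcal S}|x_j^\top\boldsymbol\epsilon|=o_p(n).\tag{A.10}$$

We need two lemmas. The first says that a large projection of a column must be reflected in its length. Its proof uses the method of mixtures (de la Peña et al., 2004).

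**Lemma 2.** *Let $x$ consist of $d$ independent copies of $X^{(j)}$, and let $u\in\mathbb R^d$ be fixed with $\|u\|\le1$. There is $c_1\in(0,1]$, depending only on $(\gamma,K)$, such that*
$$\mathbb P\{c_1(x^\top u)^2>\|x\|^2-d+td^{1/\gamma}\}\le Ce^{-t},\qquad t>0.$$

*Proof.* Write $U=X^{(j)}$. We claim that, for some $C_0\ge2$,
$$\log\mathbb E\exp\{bU-\nu(U^2-1)\}\le C_0(b^2/\nu+\nu^\gamma),\qquad b\in\mathbb R,\ 0<\nu\le1.$$
If $|b|\ge\nu$, the exponent is at most $b^2/(4\nu)+\nu\le2b^2/\nu$. If $|b|<\nu$, then $D=bU-\nu U^2\le1/4$, so that $e^D\le1+D+\min(|D|,D^2)$. As $|D|\le2\nu(1+U^2)$, the tail bound gives $\mathbb E\min(|D|,D^2)\le C\nu^\gamma$. Since $\mathbb ED=-\nu$, the claim follows.

By independence,
$$\mathbb E\exp\{b\,x^\top u-\nu(\|x\|^2-d)\}\le\exp\{C_0(b^2/\nu+d\nu^\gamma)\}.$$
Set $\nu=d^{-1/\gamma}$ and integrate over $b\sim N(0,\nu/(4C_0))$. With $c_1=1/(8C_0)$ we obtain
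$$\mathbb E\exp\big[\nu\{c_1(x^\top u)^2-\|x\|^2+d\}\big]\le\sqrt2e^{C_0}.$$
Markov's inequality completes the proof. □

The second lemma is a deletion bound, in the spirit of Bousquet and Elisseeff (2002) and El Karoui et al. (2013). Let $\gamma>3/2$ and let $I$ be a set of rows determined by $\boldsymbol\epsilon$. A subscript $I$ restricts a vector to these rows.

Let $\Phi^I$ be the criterion (4.1) computed without the rows in $I$, with the same $k,\theta,\mu$. Denote by $v^I$ its minimiser, padded with zeros on $I$, and by $a_l$ its exponents at the minimiser. Put $\Psi(t)=\log(1+e^t)$ and $\pi_l^I=\Psi'(a_l)\in(0,1)$.

**Lemma 3.** *Assume (2.1) and $\gamma>3/2$. Then*
$$\mathbb E\Big(\sum_l\pi_l^I\Bigm|\boldsymbol\epsilon\Big)\le C(\|\boldsymbol\epsilon\|^2+n)/k.\tag{A.11}$$
*There are variables $\rho_I\ge0$ with $\mathbb E(\rho_I^2\mid\boldsymbol\epsilon)\le|I|\delta$, where $\delta=o_p(1)$ does not depend on $I$, such that*
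$$\|\hat v-v^I\|\le\|y_I\|+2\rho_I,\tag{A.12}$$
$$|\hat v_i-Y_i|\le2|Y_i|\mathbf 1\{|Y_i|>\tau\}+2\rho_{\{i\}},\qquad i=1,\dots,n.\tag{A.13}$$

*Proof.* Write $\pi_l=\pi_l^I$. Stationarity gives $(y-v^I)_{I^c}=\theta\sum_l\pi_lx_{l,I^c}$. Taking the inner product with $v^I_{I^c}$ yields
$$\sum_l\pi_l(a_l+2k)\le\theta\sum_l\pi_lx_l^\top v^I\le\|y\|^2/4.$$
As $\pi_l\le e^{a_l}$, we have $\pi_l(a_l+k)\ge-e^{-k}$. Thus $k\sum_l\pi_l\le\|y\|^2/4+2/n$, which proves (A.11).

Define
$$f=\theta\sum_l\pi_lx_{l,I},\qquad Q=\mu\sum_l\pi_l\|x_{l,I}\|^2,\qquad\rho_I^2=\|f\|^2+4Q.$$
Given $\boldsymbol\epsilon$, the weights are independent of the covariates in the rows $I$. Given also the other rows, (H2) shows that $\rho_I^2$ has expectation at most $|I|(K\theta^2+4\mu)\sum_l\pi_l$. Since $\tau\to\infty$, we have $\theta^2\le\mu$ and may take
$$\delta=C\mu(\|\boldsymbol\epsilon\|^2+n)/k=O_p(\tau^4kn^{2/\gamma-2})=O_p(1/\tau).$$

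Bound each $\Psi$ term of $\Phi$ below by its tangent at $a_l$, and the quadratic term on $I^c$ by its tangent at $v^I$. The linear terms on $I^c$ cancel by stationarity. Hence, for every $v$,
$$\begin{aligned}\Phi(v)&\ge\min\Phi^I+\tfrac12\|y_I-v_I\|^2+f^\top v_I-Q\\&\ge\min\Phi^I+f^\top y_I-\tfrac12\|f\|^2-Q.\end{aligned}\tag{A.14}$$
As $\Psi$ is increasing, $\Phi(v^I)\le\min\Phi^I+\|y_I\|^2/2$. Strong convexity now gives
$$\|\hat v-v^I\|^2\le2\{\Phi(v^I)-\Phi(\hat v)\}\le\|y_I-f\|^2+2Q.$$
This proves (A.12). Taking $I=\{i\}$ also proves (A.13) when $|Y_i|>\tau$.

Suppose finally that $I=\{i\}$ and $|Y_i|\le\tau$. Put $\tilde v=v^I+Y_ie_i$ and $t_l=\theta x_{l,i}Y_i$, so that $t_l^2\le\mu x_{l,i}^2$. The exponents of $\Phi$ at $\tilde v$ are at most $a_l+t_l-t_l^2$. For all real $t$,
$$\Psi(a_l+t)-\Psi(a_l)\le\pi_l(e^t-1),\qquad e^{t-t^2}\le1+t+t^2.$$
Therefore $\Phi(\tilde v)\le\min\Phi^I+fY_i+Q$. By (A.14) and strong convexity, $|\hat v_i-Y_i|^2\le f^2+4Q=\rho_{\{i\}}^2$. □

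**Proof of (A.9) and (A.10) for $\gamma\le3/2$.** Here (A.9) is trivial. For independent centred variables $U_i$ with total variance one, the inequality of Fuk and Nagaev (1971) gives
$$\mathbb P\Big(\Big|\sum_iU_i\Big|>t\Big)\le\sum_i\mathbb P(|U_i|\ge t/2)+2e^2(1+t^2/2)^{-2}.$$
Apply it, given $\boldsymbol\epsilon$, to $U_i=X_i^{(j)}\epsilon_i/\|\boldsymbol\epsilon\|$. The right-hand side is at most $Ct^{-2\gamma}$. A union bound and (2.1) yield
$$\max_{j\le p}|x_j^\top\boldsymbol\epsilon|=O_p(p^{1/(2\gamma)}n^{1/\gamma})=o_p(n).$$

**Proof of (A.9) for $\gamma>3/2$.** By (A.13),
$$|x_j^\top(\hat v-y)|\le2\sum_i|X_i^{(j)}Y_i|\mathbf 1\{|Y_i|>\tau\}+2\|x_j\|\Big(\sum_i\rho_{\{i\}}^2\Big)^{1/2}.$$
The first term is $o_p(n)$ by uniform integrability, and the second is $o_p(n)$ by Lemma 3.

**Proof of (A.10) for $\gamma>3/2$.** Put $n'=n/\log n$. Form the layers $D_0=\{i:|\epsilon_i|\le1\}$ and $D_m=\{i:2^{m-1}<|\epsilon_i|\le2^m\}$, for $m\ge1$ with $4^m\le n'$. Let $D_\infty$ contain the remaining rows. Then
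$$\mathbb E|D_m|\le Cn2^{-m\gamma},\qquad\mathbb E|D_\infty|\le Cn^{1-\gamma/2}\log n\prec n^{1/\gamma}.$$

Split each $D_m$, $m<\infty$, into at most $1+2\cdot4^m|D_m|/n'$ blocks of size at most $n'/4^m$. Below, $I$ ranges over these blocks, of which there are at most $n$. Each satisfies $|I|\le n'$ and $\|\boldsymbol\epsilon_I\|^2\le n'$. Since $\gamma+2/\gamma>2$,
$$\mathbb E\sum_I|I|^{1/\gamma}\le\sum_{m\ge0}\big(1+C2^{m(2-\gamma)}\log n\big)(n/4^m)^{1/\gamma}\le Cn^{1/\gamma}\log n.\tag{A.15}$$

The variables $(X_i^\top\beta_0)^2$ are uniformly integrable, so
$$\max_I\|y_I\|^2\le2n'(1+\sqrt{\log n})+2\sum_i(X_i^\top\beta_0)^2\mathbf 1\{(X_i^\top\beta_0)^2>\sqrt{\log n}\}=o_p(n).$$
Lemma 3 gives $\sum_I\rho_I^2=o_p(n)$. Hence, by (A.12), $\max_I\|\hat v-v^I\|=o_p(\sqrt n)$.

Every $j\in\mathcal S$ has $\|x_j\|^2\le2n$. With probability tending to one, therefore, $|x_j^\top v^I|\ge cn/2$ for all $j\in\mathcal S$ and all $I$. One of the exponents $a_{\pm j}$ of $\Phi^I$ is then at least
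$$\theta cn/2-2\mu n-2k=k\{c\tau/2-2-o(1)\}>0.$$
Consequently $\mathcal S$ is contained in each of the sets
$$\mathcal S^I=\{j:\max(\pi_j^I,\pi_{-j}^I)\ge1/2\}.$$

Given $\boldsymbol\epsilon$, the set $\mathcal S^I$ is independent of the covariates in the rows $I$, and $|\mathcal S^I|\le2\sum_l\pi_l^I$. Put $u_I=\boldsymbol\epsilon_I/\|\boldsymbol\epsilon_I\|$, with $0/0=0$. By Lemma 2 and (A.11), the inequalities
$$c_1(x_{j,I}^\top u_I)^2\le\|x_{j,I}\|^2-|I|+4|I|^{1/\gamma}\log n$$
hold for all $I$ and all $j\in\mathcal S^I$, except with conditional probability at most $Cn^{-3}(\|\boldsymbol\epsilon\|^2+n)=o_p(1)$.

For $j\in\mathcal S$ we may sum these inequalities over all blocks. Using Step 1 and (A.15), we obtain, uniformly over $j\in\mathcal S$,
$$c_1\sum_I(x_{j,I}^\top u_I)^2+\|x_{j,D_\infty}\|^2\le\|x_j\|^2-n+|D_\infty|+4\log n\sum_I|I|^{1/\gamma}\le O_p(n^{1/\gamma}\log^2n).$$
The Cauchy–Schwarz inequality now gives
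$$\max_{j\in\mathcal S}|x_j^\top\boldsymbol\epsilon|\le\|\boldsymbol\epsilon\|\,O_p(n^{1/(2\gamma)}\log n)=O_p(n^{3/(2\gamma)}\log n).$$
This is $o_p(n)$ because $\gamma>3/2$.

**Completion of the proof.** We use the fact that sums of squares have light lower tails even when the summands are heavy tailed (compare Oliveira, 2016). Truncate $(X^{(j)}\pm X^{(l)})^2$ at a large constant and apply Hoeffding's inequality. Since $\log p\prec n$, a union bound gives
$$\|x_j\pm x_l\|^2/n\ge2\pm2\mathcal C_{jl}-o_p(1)$$
uniformly in $j,l$. The upper bound on the lengths in $\mathcal N$ then implies
$$\max_{j,l\in\mathcal N}|x_j^\top x_l/n-\mathcal C_{jl}|=o_p(1).\tag{A.16}$$

The remaining assertions hold with probability tending to one. By (A.8), any deterministic set of bounded size lies in $\mathcal N$. This applies to $\mathcal A_0$ and, since $\|g\|\le C$, to $\{j:|g_j|\ge c/2\}$. By (A.10) and (A.16), $x_j^\top y/n=g_j+o_p(1)$ uniformly over $j\in\mathcal S$. Together with (A.8) and (A.9), this yields
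$$\{j:|g_j|\ge2c\}\subseteq\mathcal B_0\subseteq\{j:|g_j|\ge c/2\}.$$
Each row of $\mathcal C$ has at most $4K^2/c^2$ entries of magnitude at least $c/2$. By (A.16), $\mathcal B_s$ is therefore contained in a deterministic set of bounded size.

Suppose that, for some $t<s$, the set $\mathcal U=\mathcal A_0\setminus\mathcal B_t$ is nonempty and does not meet $\mathcal B_{t+1}$. Then $|g_l|<2c$ and $|\mathcal C_{lj}|<2c$ for $l\in\mathcal U$ and $j\in\mathcal A_0\setminus\mathcal U$. It follows that
$$\|\mathcal C_{\mathcal U\mathcal U}\beta_0^{\mathcal U}\|_\infty<2c(1+sK)\le K^{-2}.$$
By (H2) and (H3), however, the left-hand side is at least $K^{-1}|\mathcal U|^{-1/2}\|\beta_0^{\mathcal U}\|\ge K^{-2}$. Thus each iteration of Step 3 adds an active variable until none remains, and $\mathcal A_0\subseteq\mathcal B_s$.

The set $\mathcal B_s$ is now one of boundedly many deterministic supersets of $\mathcal A_0$, each of bounded size. OLS is consistent on each of them by (A.8) and (A.16). Step 4 therefore returns $\mathcal A_0$. □

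### A.3 Proofs of Corollary 1 and Theorem 1

*Proof of Corollary 1.* Put $\hat C=n^{-1}\sum_iX_iX_i^\top$. On $\{\hat{\mathcal A}=\mathcal A_0\}$, the scaled estimation error on $\mathcal A_0$ equals $\hat C_{\mathcal A_0\mathcal A_0}^{-1}W^{\mathcal A_0}$. Conditioning on $\boldsymbol\epsilon$ and using (A.8) gives $W^{\mathcal A_0}=O_p(1)$. The result follows from (A.16) and Theorem 3. □

*Proof of Theorem 1.* Corollary 1 shows that (i) implies (iii). Thresholding $\hat\beta$ at $1/(2K)$ shows that (iii) implies (ii).

Suppose that (i) fails. If $\gamma\le3/2$, Theorem 2(i) applies along a subsequence, and the test $\mathbf 1\{\hat{\mathcal A}\ne\emptyset\}$ shows that (ii) fails. If $\gamma>3/2$, Theorem 2(iii) gives the same conclusion. □

## Bibliography

Agiropoulos, C. (2026). The conjugate domain dichotomy: exact risk of M-estimators under infinite-variance noise in high dimensions. arXiv:2603.28359.

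Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research* 2, 499–526.

Bubeck, S., N. Cesa-Bianchi, and G. Lugosi (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory* 59, 7711–7717.

de la Peña, V. H., M. J. Klass, and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *The Annals of Probability* 32, 1902–1933.

El Karoui, N., D. Bean, P. J. Bickel, C. Lim, and B. Yu (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 14557–14562.

Fan, J., Y. Fan, and E. Barut (2014). Adaptive robust variable selection. *The Annals of Statistics* 42, 324–351.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96, 1348–1360.

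Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70, 849–911.

Fuk, D. Kh. and S. V. Nagaev (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications* 16, 643–660.

Gao, Z. and S. Stoev (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26, 2605–2638.

Han, Q. and J. A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *The Annals of Statistics* 47, 2286–2319.

Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Lecué, G. and S. Mendelson (2014). Necessary moment conditions for exact reconstruction via basis pursuit. arXiv:1404.3116.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 1175–1194.

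Sun, Q., W.-X. Zhou, and J. Fan (2020). Adaptive Huber regression. *Journal of the American Statistical Association* 115, 254–265.

Xu, X. and S. M. S. Lee (2025). Nonconvex penalised regression and post-selection least squares estimation under high dimensions: a local asymptotic perspective (with supplementary material). *Statistica Sinica*, preprint SS-2024-0412, doi:10.5705/ss.202024.0412.
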